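# Strong Resilience of Acyclic Dynamical Flow Networks: A Short Proof by Comparison of Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an acyclic dynamical flow network with one origin, one destination, constant inflow, and bounded, strictly increasing flow functions. Como, Savla, Acemoglu, Dahleh and Frazzoli identified its strong resilience under locally responsive routing with its minimum node residual capacity. This note gives a short, self-contained proof. One integral inequality between two trajectories yields the convergence of the flows, the uniqueness of their limit, and the required bound on the effect of a perturbation. The identity is proved under a condition that the original proof uses tacitly: some node of minimum residual capacity carries flow. The lower bound needs no such condition. An example shows that the identity can fail without it, and an exact formula covers the remaining cases.

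## I. Introduction

When links of a network lose capacity, local routing rules divert traffic to other links, and the diverted traffic may overload nodes further downstream. The *strong resilience* of the network is the infimum size of a loss that keeps part of the inflow from reaching the destination.

The main theorem of Como, Savla, Acemoglu, Dahleh and Frazzoli [1, Theorem 3] concerns acyclic networks with one origin-destination pair and *locally responsive* routing. It equates the strong resilience with the *minimum node residual capacity*, the smallest spare capacity left by the unperturbed limit flow on the links leaving a node. Throughout, numbering and comments refer to the March 2011 arXiv version of [1].

The original proof has three layers. The first is a global convergence theorem, imported from [2] together with three lemmas on the dynamics of a single node. The second is a *diffusivity* lemma for a single node, obtained from an auxiliary trajectory and an invariant region. The third is an induction over all subsets of successive cuts. Later work has developed a general theory of monotone flow networks [3], reviewed in [4], [5]. For the present model, however, [3, Section II] refers back to the diffusivity results of [1], and I know of no shorter proof in the literature.

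Here the three layers are replaced by one inequality, Lemma 1, which compares any perturbed trajectory with any unperturbed one over a finite horizon. Applied to a trajectory and its own time translate, it shows that the flows converge. Averaged over a long horizon, it shows that the limit is unique and that the inflow of a node rises by at most the magnitude of the upstream perturbation. The proof of the theorem uses no induction and no results from [1] or [2], and it treats saturated and unsaturated limit flows together.

The ingredients have precedents. The computation behind Lemma 1 is a one-sided form of the $\ell_1$-contraction principle of Como, Lovisari and Savla [3, Lemma 1], an analogue of Kružkov's estimate for conservation laws [6]. Comparing a solution with its time translate is also standard. Its infinitesimal form, which uses the $\ell_1$ norm of the velocity as a Lyapunov function, appears for compartmental systems in [7] and for traffic networks in [8]. To the best of my recollection, both devices also enter the single-node analysis in [2]. The bound on limit flows in Lemma 2 is a form of the diffusivity property discovered in [1], and the perturbation used for the upper bound is taken from there. The simplification comes from running the $\ell_1$ computation on the whole upstream part of the network, with two different families of flow functions, and keeping the outflow term.

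This note thus offers (i) a short proof of the resilience theorem, including the convergence theorem on which it rests, whenever some node of minimum residual capacity carries flow; and (ii) a counterexample and a corrected formula for the degenerate situation where no such node does.

Section II sets up the model and Section III states the main results. Section IV discusses nodes that carry no flow, and Section V concludes. The proofs are in Appendices A, B and C. The main theorem needs only the first two.

As for notation, $\mathbb R_+=[0,+\infty)$, $[x]_+=\max\{x,0\}$, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\inf\emptyset=+\infty$. In a finite directed multigraph $(\mathcal V,\mathcal E)$, the links leaving and entering a node $v$ form the sets $\mathcal E_v^+$ and $\mathcal E_v^-$. The restriction of $\rho\in\mathbb R_+^{\mathcal E}$ to $\mathcal E_v^+$ is written $\rho^v$.

## II. Dynamical flow networks

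The model is that of [1]. A *flow network* $\mathcal N$ consists of a finite directed multigraph $(\mathcal V,\mathcal E)$ and a flow function $\mu_e:\mathbb R_+\to\mathbb R_+$ for each link.

**Assumption 1.** The multigraph is acyclic. Exactly one node, the origin, has no incoming link. Exactly one node, the destination, has no outgoing link.

**Assumption 2.** Each $\mu_e$ is continuously differentiable, strictly increasing and bounded, with $\mu_e(0)=0$.

Label the nodes $0,\dots,n$ so that every link points to a larger label. Then $0$ is the origin and $n$ is the destination. Put

$$
f_e^{\max}:=\sup\mu_e,\qquad C_v:=\sum_{e\in\mathcal E_v^+}f_e^{\max},\qquad \mathcal U_v:=\bigcup_{u<v}\mathcal E_u^+ .
$$

The links in $\mathcal U_v$ are called *upstream* of $v$.

**Definition 1 (Dynamical flow network).** A *distributed routing policy* $\mathcal G$ assigns to each $v<n$ a locally Lipschitz map $G^v$ from $\mathbb R_+^{\mathcal E_v^+}$ to the probability vectors on $\mathcal E_v^+$. Given a constant inflow $\lambda_0\ge0$, the link densities evolve by

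$$
\dot\rho_e=\lambda_v\,G_e^v(\rho^v)-f_e,\qquad e\in\mathcal E_v^+,\quad 0\le v<n, \tag{1}
$$

where $f_e:=\mu_e(\rho_e)$, and $\lambda_v:=\sum_{e\in\mathcal E_v^-}f_e$ for $v>0$. A solution is *fully transferring* if $\lambda_n(t)\to\lambda_0$ as $t\to+\infty$. A vector $f^*$ is a *limit flow* if $f(t)\to f^*$ along some solution. The initial densities of all such solutions form its *basin of attraction*.

The right-hand side of (1) is locally Lipschitz and bounded, and its $e$-th entry is nonnegative when $\rho_e=0$. Hence every initial density in $\mathbb R_+^{\mathcal E}$ gives a unique solution, which stays in $\mathbb R_+^{\mathcal E}$ for all $t\ge0$.

Two features of (1) will be used repeatedly. First, the equations for the links in $\mathcal U_v$ form a closed subsystem, which determines $\lambda_v(t)$. Second, mass is conserved:

$$
\frac{d}{dt}\|\rho^v\|_1=\lambda_v-\sum_{e\in\mathcal E_v^+}f_e,\qquad \frac{d}{dt}\|\rho\|_1=\lambda_0-\lambda_n. \tag{2}
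$$

For a limit flow $f^*$, let $\lambda_v^*$ be the limit of $\lambda_v(t)$, and let $\phi_v^*:=\sum_{e\in\mathcal E_v^+}f_e^*$. The derivative of a nonnegative function cannot have a negative limit, so (2) gives

$$
\phi_v^*\le\lambda_v^*. \tag{3}
$$

Call a node $v<n$ *active* if $\phi_v^*>0$, and *idle* otherwise.

**Definition 2 (Locally responsive policy).** A distributed routing policy is *locally responsive* if every $G^v$ is continuously differentiable and has the following two properties.

- **(a)** $\partial G_j^v/\partial\rho_e\ge0$ for all distinct $j,e\in\mathcal E_v^+$.
- **(b)** If $\rho^v$ tends to a point of $[0,+\infty]^{\mathcal E_v^+}$ with at least one finite entry, then $G_e^v(\rho^v)\to0$ for each $e$ such that $\rho_e\to+\infty$.

The definition in [1] also asks that the other entries of $G^v$ in (b) converge to a smooth limiting policy. That requirement is not needed here.

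## III. Strong resilience and residual capacity

**Definition 3 (Admissible perturbation).** An *admissible perturbation* is a family of flow functions $\tilde\mu_e\le\mu_e$ satisfying Assumption 2. Write

$$
\delta_e:=\sup_{x\ge0}\big(\mu_e(x)-\tilde\mu_e(x)\big),\qquad \delta(\mathcal A):=\sum_{e\in\mathcal A}\delta_e\quad\text{for }\mathcal A\subseteq\mathcal E .
$$

The *magnitude* of the perturbation is $\delta:=\delta(\mathcal E)$.

The *perturbed system* is (1) with $\tilde\mu$ in place of $\mu$, and with the same $\mathcal G$ and $\lambda_0$. All its quantities carry a tilde.

**Definition 4 (Strong resilience).** The *strong resilience* $\gamma_1(f^*,\mathcal G)$ of a limit flow $f^*$ is the infimum magnitude of an admissible perturbation under which some solution starting in the basin of attraction of $f^*$ is not fully transferring.

The residual capacity of a node and the *minimum node residual capacity* are

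$$
r_v:=C_v-\phi_v^*,\qquad R(\mathcal N,f^*):=\min_{0\le v<n}r_v. \tag{4}
$$

The first result corresponds to [1, Theorem 2].

**Theorem 1 (Upper bound for distributed policies).** *Let $\mathcal N$ satisfy Assumptions 1 and 2, let $\lambda_0\ge0$, and let $\mathcal G$ be a distributed routing policy with a limit flow $f^*$. Then $\gamma_1(f^*,\mathcal G)\le r_v$ for every active node $v$.*

*Proof.* Given in Appendix A. ∎

The main result corresponds to [1, Theorem 3].

**Theorem 2 (Strong resilience under locally responsive policies).** *Let $\mathcal N$ satisfy Assumptions 1 and 2, let $\lambda_0\ge0$, and let $\mathcal G$ be locally responsive. Then all solutions of (1) converge in flow to the same limit $f^*$, and*

$$
\gamma_1(f^*,\mathcal G)\ge R(\mathcal N,f^*).
$$

*If the minimum in (4) is attained at an active node, then*

$$
\gamma_1(f^*,\mathcal G)=R(\mathcal N,f^*).
$$

*Proof.* Given in Appendix B. ∎

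**Remark 1.** The statement in [1] does not mention active nodes, but its proof needs one. Appendix A of [1] fixes a minimizing node $v$ and chooses a magnitude strictly between $r_v$ and $C_v$, which is possible only if $v$ is active. Example 1 below shows that the identity is false if the condition is simply dropped.

**Remark 2.** The condition is automatic if $R(\mathcal N,f^*)=0$, or if all entries of $f^*$ are positive. The latter holds whenever $\lambda_0>0$ and the routing fractions are everywhere positive, as for logit policies with positive weights (see the end of Appendix C).

## IV. Networks with idle nodes

If $\lambda_0=0$, the zero density is an equilibrium of every perturbed system. By the convergence statement of Theorem 2, every perturbed solution is then fully transferring. Thus $\gamma_1=+\infty$, although $R(\mathcal N,f^*)$ is finite. The identity can also fail with a positive inflow.

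**Example 1 (An unused detour).** Take $\lambda_0=1$, nodes $0,1,2$, and links $e_1=(0,2)$, $e_2=(0,1)$, $e_3=(1,2)$, with

$$
\mu_{e_1}(x)=\frac{6x}{1+x},\qquad \mu_{e_2}(x)=\mu_{e_3}(x)=\frac{x}{1+x}.
$$

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. The policy

$$
G^0_{e_2}=1-G^0_{e_1}=\psi(\rho_{e_1}-\rho_{e_2}),\qquad G^1_{e_3}=1
$$

is locally responsive, also in the sense of [1]. The density $(1/5,0,0)$ is an equilibrium. Hence $f^*=(1,0,0)$ and $R(\mathcal N,f^*)=\min\{6,1\}=1$.

Any perturbation of magnitude at most $2$ has $\tilde\mu_{e_1}(1)\ge1$, so $\tilde\mu_{e_1}(x)=1$ for some $x\le1$. Then $(x,0,0)$ is a perturbed equilibrium, and every perturbed solution has limit flow $(1,0,0)$. Therefore $\gamma_1(f^*,\mathcal G)\ge2>R(\mathcal N,f^*)$.

The residual capacity overlooks the cost of sending any flow to an idle node. Let $a_v\in[0,+\infty]$ be the infimum magnitude of an admissible perturbation whose limit flow makes $v$ active. In particular, $a_v=0$ if $v$ is already active.

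**Proposition 1 (Strong resilience with idle nodes).** *Let $\mathcal N$ satisfy Assumptions 1 and 2, let $\lambda_0\ge0$, and let $\mathcal G$ be locally responsive. Then*

$$
\gamma_1(f^*,\mathcal G)=\min_{0\le v<n}\,(r_v+a_v).
$$

*Consequently, $\gamma_1(f^*,\mathcal G)=R(\mathcal N,f^*)$ if and only if $a_v=0$ for some node attaining the minimum in (4).*

*Proof.* Given in Appendix C. ∎

## V. Conclusion

For acyclic networks with locally responsive routing, convergence and resilience both follow from one comparison of trajectories. Property (a) alone gives a unique limit flow and bounds its response to perturbations. Property (b) serves only to show that a node loses throughput exactly when its limit inflow exceeds its capacity. Together, Theorem 2 and Proposition 1 establish the identity of [1] in every case in which it is true. The argument relies on increasing flow functions and does not address the finite-density cascades simulated in [1].

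## Appendix A. Proof of Theorem 1

Let $v$ be active and let $0<\theta<\phi_v^*/C_v$. Put $\tilde\mu_e=\theta\mu_e$ on $\mathcal E_v^+$ and $\tilde\mu_e=\mu_e$ elsewhere. This perturbation is admissible and has magnitude $(1-\theta)C_v$.

Start the perturbed system in the basin of attraction of $f^*$. The subsystem upstream of $v$ is unchanged, so $\tilde\lambda_v(t)\to\lambda_v^*$. By (2) and (3),

$$
\liminf_{t\to+\infty}\frac{d}{dt}\|\tilde\rho^v\|_1\ \ge\ \lambda_v^*-\theta C_v\ \ge\ \phi_v^*-\theta C_v\ >\ 0 .
$$

The total mass $\|\tilde\rho\|_1$ therefore grows at least linearly, and its derivative $\lambda_0-\tilde\lambda_n$ cannot tend to zero. Thus $\gamma_1(f^*,\mathcal G)\le(1-\theta)C_v$. Letting $\theta\uparrow\phi_v^*/C_v$ proves the claim. ∎

## Appendix B. Proof of Theorem 2

In this appendix, Assumptions 1 and 2 hold and $\mathcal G$ is locally responsive. Every perturbed system meets these same hypotheses, so whatever is proved for (1) also applies to it.

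**Lemma 1 (Comparison of trajectories).** *Let $\rho$ solve (1), and let $\tilde\rho$ solve an admissibly perturbed system, with arbitrary initial densities. For every node $v$ and every $T\ge0$,*

$$
\int_0^T\sum_{e\in\mathcal E_v^-}\big[\tilde f_e(t)-f_e(t)\big]_+\,dt\ \le\ \|\tilde\rho(0)-\rho(0)\|_1+T\,\delta(\mathcal U_v). \tag{5}
$$

*Proof.* Put $p_e:=[\tilde f_e-f_e]_+$. For a node $u<n$, and at each time, define

$$
M_u:=\sum_{e\in\mathcal E_u^+}[\tilde\rho_e-\rho_e]_+,\qquad
\mathcal J:=\{e\in\mathcal E_u^+:\tilde\rho_e>\rho_e\},\qquad
G_{\mathcal J}:=\sum_{e\in\mathcal J}G_e^u .
$$

The function $M_u$ is Lipschitz in time, and for almost every $t$,

$$
\dot M_u=\Big(\tilde\lambda_uG_{\mathcal J}(\tilde\rho^u)-\lambda_uG_{\mathcal J}(\rho^u)\Big)-\sum_{e\in\mathcal J}(\tilde f_e-f_e). \tag{6}
$$

Consider the first term. By (a), $G_{\mathcal J}$ is nondecreasing in the coordinates outside $\mathcal J$. Since $G_{\mathcal J}=1-\sum_{e\notin\mathcal J}G_e^u$, property (a) also makes it nonincreasing in the coordinates in $\mathcal J$. Hence $G_{\mathcal J}(\tilde\rho^u)\le G_{\mathcal J}(\rho^u)$, and the first term is at most

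$$
(\tilde\lambda_u-\lambda_u)\,G_{\mathcal J}(\rho^u)\ \le\ [\tilde\lambda_u-\lambda_u]_+\ \le\ \sum_{e\in\mathcal E_u^-}p_e .
$$

For $u=0$, all three expressions vanish.

Now consider the sum in (6). If $e\in\mathcal J$, then $\tilde f_e\ge\tilde\mu_e(\rho_e)\ge f_e-\delta_e$, so $\tilde f_e-f_e\ge p_e-\delta_e$. If $e\in\mathcal E_u^+\setminus\mathcal J$, then $\tilde f_e\le\tilde\mu_e(\rho_e)\le f_e$, so $p_e=0$. Therefore

$$
\dot M_u\ \le\ \sum_{e\in\mathcal E_u^-}p_e-\sum_{e\in\mathcal E_u^+}p_e+\delta(\mathcal E_u^+).
$$

Add these inequalities over $u<v$. A link that enters a node $u<v$ also leaves such a node, so its two $p$-terms cancel. The remaining links appear with a minus sign, and they include all of $\mathcal E_v^-$. Thus

$$
\frac{d}{dt}\sum_{u<v}M_u\ \le\ -\sum_{e\in\mathcal E_v^-}p_e+\delta(\mathcal U_v).
$$

Integrate over $[0,T]$, and use $M_u(T)\ge0$ and $\sum_uM_u(0)\le\|\tilde\rho(0)-\rho(0)\|_1$. ∎

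**Lemma 2 (Limit flows).** *The flows of all solutions of (1) converge to the same vector $f^*$. For every admissible perturbation and every node $v$,*

$$
\tilde\lambda_v^*\le\lambda_v^*+\delta(\mathcal U_v). \tag{7}
$$

*Proof.* Apply (5) with $\tilde\mu=\mu$ and $\tilde\rho(t)=\rho(t+h)$. Divide by $h$ and let $h\downarrow0$. Each $f_e$ is continuously differentiable in time, and each link enters some node, so

$$
P_e(T):=\int_0^T[\dot f_e]_+\,dt\ \le\ \|\dot\rho(0)\|_1\qquad\text{for all }e\in\mathcal E,\ T\ge0 .
$$

Both $P_e$ and $P_e-f_e$ are nondecreasing and bounded above. Hence $f_e$ converges, along every solution.

Now take any two solutions as in Lemma 1, with limit flows $f^*$ and $\tilde f^*$. Dividing (5) by $T$ and letting $T\to+\infty$ gives

$$
\sum_{e\in\mathcal E_v^-}[\tilde f_e^*-f_e^*]_+\le\delta(\mathcal U_v),
$$

which implies (7). When $\tilde\mu=\mu$, it gives $\tilde f_e^*\le f_e^*$ on every link. Exchanging the two solutions shows that their limits coincide. ∎

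**Lemma 3 (Throughput loss).** *For every $v<n$, one has $\phi_v^*=\min\{\lambda_v^*,C_v\}$. Consequently,*

$$
r_v=[C_v-\lambda_v^*]_+,\qquad \lambda_0-\lambda_n^*=\sum_{v<n}[\lambda_v^*-C_v]_+ . \tag{8}
$$

*Proof.* By Lemma 2, each $\rho_e=\mu_e^{-1}(f_e)$ has a limit in $[0,+\infty]$. On $\mathcal E_v^+$ these limits are either all finite or all infinite. Otherwise, for a link with $\rho_e\to+\infty$, property (b) and the boundedness of $\lambda_v$ would give $\dot\rho_e\to-f_e^{\max}<0$, which is absurd.

If all the limits are finite, then $\|\rho^v\|_1$ is bounded, so the limit $\lambda_v^*-\phi_v^*$ of its derivative is zero. In this case $\lambda_v^*=\phi_v^*\le C_v$. If all are infinite, then $\phi_v^*=C_v$, and $C_v\le\lambda_v^*$ by (3). This proves the first claim.

The identities (8) follow from (4) and from $\lambda_0-\lambda_n^*=\sum_{v<n}(\lambda_v^*-\phi_v^*)$. ∎

*Proof of Theorem 2.* The convergence statement is part of Lemma 2. Suppose that, under a perturbation of magnitude $\delta$, some solution is not fully transferring. By (8) for the perturbed system, some node $v<n$ is *overloaded*, meaning that $\tilde\lambda_v^*>\tilde C_v$. At any such node, (7) gives

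$$
C_v-\delta(\mathcal E_v^+)\ \le\ \tilde C_v\ <\ \tilde\lambda_v^*\ \le\ \lambda_v^*+\delta(\mathcal U_v).
$$

The sets $\mathcal E_v^+$ and $\mathcal U_v$ are disjoint, and $\delta\ge0$. Hence

$$
\delta\ \ge\ [C_v-\lambda_v^*]_+\ =\ r_v . \tag{9}
$$

Thus $\gamma_1(f^*,\mathcal G)\ge R(\mathcal N,f^*)$. If an active node attains the minimum in (4), Theorem 1 gives the reverse inequality. ∎

## Appendix C. Proof of Proposition 1

By Lemma 3, a node is active exactly when its limit inflow is positive, and a perturbation destroys full transfer exactly when it overloads some node.

*Upper bound.* If $v$ is active, Theorem 1 gives $\gamma_1\le r_v=r_v+a_v$. Let $v$ be idle, so that $r_v=C_v$, and suppose that $a_v<+\infty$. Take any perturbation with $\tilde\lambda_v^*>0$, and let $\delta$ be its magnitude. Replace its flow functions on $\mathcal E_v^+$ by $\theta\mu_e$, where $0<\theta<\min\{1,\tilde\lambda_v^*/C_v\}$. This leaves $\tilde\lambda_v^*$ unchanged, so the new perturbation overloads $v$. Its magnitude is at most $C_v+\delta$. Taking the infimum over the initial perturbation gives $\gamma_1\le r_v+a_v$.

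*Lower bound.* Let $\tilde\mu$ have magnitude $\delta$ and overload $v$. It suffices to show that $\delta\ge r_v+a_v$. If $a_v=0$, this is (9). Suppose therefore that $a_v>0$, so that $v$ is idle and $r_v=C_v$.

Put $d:=\delta(\mathcal U_v)$. For $s\in[0,1]$, define

$$
\mu_e^s:=(1-s)\mu_e+s\tilde\mu_e\quad(e\in\mathcal U_v),\qquad \mu_e^s:=\mu_e\quad(e\notin\mathcal U_v).
$$

Then $\mu^s$ is an admissible perturbation of $\mu$ of magnitude $sd$, and $\tilde\mu$ is an admissible perturbation of $\mu^s$ of magnitude $\delta-sd$. Under $\mu^1$, the limit inflow of $v$ is $\tilde\lambda_v^*>0$, so $a_v\le d$.

Whenever $sd<a_v$, the node $v$ is idle under $\mu^s$, and its residual capacity is still $C_v$. Applying (9) with $\mu^s$ as the unperturbed network gives $\delta-sd\ge C_v=r_v$. Letting $s\uparrow a_v/d$ completes the proof. ∎

It remains to verify the positivity claim in Remark 2. Let the routing fractions be everywhere positive. Suppose that $\lambda_v^*>0$ and that $f_e^*=0$ for some $e\in\mathcal E_v^+$. Then $\rho_e\to0$, and the proof of Lemma 3 shows that $\rho^v$ tends to a finite vector $x$. Hence $\dot\rho_e\to\lambda_v^*G_e^v(x)>0$, a contradiction. Positivity therefore passes from $\lambda_0$ to every link along the node ordering.
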